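\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of comparison for the HJB equation of the
Kushner--Stratonovich equation\\ with bounded Lipschitz coefficients}
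\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the comparison theorem of Wan and Xiong for the
discounted Hamilton--Jacobi--Bellman (HJB) equation of the controlled
Kushner--Stratonovich equation on $\PP(\Rd)$. The hypotheses are theirs:
uniformly in the control, the coefficients are bounded and Lipschitz in the
state, and the running cost is $\WW_1$-Lipschitz. The observation function may
be nonzero, the correlated noise may depend on the state, and no ellipticity is
required. The sub- and supersolution are assumed bounded and $\WW_1$-continuous;
they need not be Lipschitz. We double the variables with a quadratic
penalization, built from the $L^2$ norm of a Gaussian-smoothed measure, and we
let the mass of one of the two measures vary. The only result taken from
viscosity theory is the finite-dimensional Crandall--Ishii lemma.
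\end{abstract}

\section{Introduction}

\subsection{Main result}

Dynamic programming for the controlled Kushner--Stratonovich (K-S) equation
leads to
\begin{equation}\label{eq:HJB}
 u(\mu)-\inf_{\gamma\in\Gamma}\bigl\{L(\mu,\gamma)+\mathscr A^\gamma u(\mu)\bigr\}=0
 \quad\text{in }\PP(\Rd),
\end{equation}
where
\begin{equation}\label{eq:generator}
 \mathscr A^\gamma u(\mu)=\int \LL^\gamma\frac{\delta u}{\delta\mu}(\mu,x)\dd\mu(x)
 +\frac12\sum_{j=1}^q\iint \mathscr B_{j,x}\mathscr B_{j,y}
 \frac{\delta^2u}{\delta\mu^2}(\mu,x,y)\dd\mu(x)\dd\mu(y).
\end{equation}
Here $\LL^\gamma$ is the generator of the signal and
$\mathscr B_j=h_j-\mu(h_j)+\sigma^2_j\cdot\nabla$, where $h$ is the observation
function and $\sigma^2_j$ is the $j$th column of the correlated noise
coefficient. Expanding $\mathscr B_{j,x}\mathscr B_{j,y}$ gives the three
second-order terms of \cite[(1.1)]{WX}, namely a variational derivative, a mixed
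derivative and a Lions derivative.

We prove the following \emph{comparison theorem} (Theorem~\ref{thm:comparison}).
Suppose that, uniformly in $\gamma$, the coefficients are bounded and Lipschitz
in $x$ and $L$ is $\WW_1$-Lipschitz in $\mu$. Then every bounded
$\WW_1$-continuous viscosity subsolution of \eqref{eq:HJB} lies below every
bounded $\WW_1$-continuous viscosity supersolution. This contains the main
theorem of Wan and Xiong \cite[Theorem~5.1]{WX}, in which both functions are
bounded and $\WW_1$-Lipschitz.

\subsection{Previous results}

When the filter has a density in a Hilbert space, the HJB equation of the Zakai
equation was treated by Lions \cite{Lions2} and by Gozzi and \'Swi\k{e}ch
\cite{GS}. On spaces of measures, Martini \cite{Martini} studied viscosity
solutions of the uncontrolled equation, and Bandini et al.\ \cite{BCFP} treated
a controlled problem with $h=0$ by \emph{lifting} it to a space of random
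variables.

The method nearest to ours is \emph{doubling variables in a Hilbertian metric}
defined through the Fourier transform. It was used by Soner and Yan \cite{SY}
and, for common noise that acts by translations, in \cite{BEHZ1,BEZ,DJS}.
Bayraktar, Ekren, He and Zhang \cite{BEHZ2} recently allowed a smooth state- and
law-dependent common noise on $\PP(\R)$, by changing variables along its flow.
Their comparison theorem concerns equations in Lions derivatives, and they also
describe the change of variables for Zakai-type Kolmogorov equations. In
\cite{BEHZ3} they obtain particle approximation rates with $h\ne0$, for smooth
data and constant volatilities. For fully second-order equations in mean field
control, see \cite{BCEQTZ}.

The only earlier argument we know of for \eqref{eq:HJB} under the present
hypotheses is that of \cite{WX}. It combines a dyadic gauge-type function with a
regularized form of the \emph{entropy penalization} of Daudin and Seeger
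\cite{DS}. Table~\ref{table} summarizes the closest uniqueness results.

\begin{table}[ht]
\centering\footnotesize
\caption{Uniqueness results for controlled filtering on spaces of measures.}
\label{table}
\medskip
\begin{tabular}{|l||c|l|l|}
\hline
Reference & $h\neq0$ & Correlated noise & Main device\\ \hline
Bandini et al.\ \cite{BCFP} & No & state-dependent & lifted equation\\
Bayraktar et al.\ \cite{BEZ} & No & state-independent & Fourier metric\\
Bayraktar et al.\ \cite{BEHZ2} & No & smooth in state and law, $d=1$ & flow and Fourier metric\\
Wan and Xiong \cite{WX} & Yes & bounded, Lipschitz in state & dyadic gauge and entropy\\
This paper & Yes & bounded, Lipschitz in state & smoothed $L^2$ norm\\ \hline
\end{tabular}
\end{table}

\subsection{Comments on the proof}

Let $\|\rho\|_\eps$ be the $L^2$ norm of the convolution of $\rho$ with a
Gaussian of width $\eps$. Given a subsolution $u^1$ and a supersolution $u^2$,
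we maximize
\[
 (1-\beta)u^1(\mu)-u^2(\lambda)-\frac1\alpha\|\mu-\lambda\|_\eps^2
 -\beta\{\EE(\mu)+\EE(\lambda)\},
 \qquad \EE(\rho)=1+\int|x|^2\dd\rho+\|\rho\|_\eps^2 .
\]
The penalization is a polynomial of degree two, so its derivatives are
immediate. No gauge-type function, entropy or Fisher information is needed. The
argument has three ingredients.

First, $\lambda$ need not have mass one, and $u^2$ is extended homogeneously.
This is the classical passage from the K-S equation to the Zakai equation; see
\cite[Section~2.1]{BEHZ3} for value functions. Lemma~\ref{lem:mass} carries it
out for viscosity supersolutions. It lets us replace $\mu(h)$ in $\mathscr B_j$
by the same constant at both points, so that the drift and the noise are
\emph{linear} in the measure.

Second, the noise acts in at most $2q$ directions at the two points. We apply
the Crandall--Ishii lemma on their span, using the finite-dimensional reduction
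of Lions \cite{Lions3}. The second moment supplies $\WW_1$-compactness, as in
\cite{BEHZ1,DS,WX}. This step produces the cancellation between the two
Hessians.\footnote{In the proof of \cite[Theorem~5.1]{WX}, the Hessians of the
two test functions in Step~2 have opposite signs, so their contributions add
when the viscosity inequalities are subtracted. Steps~5--7 there estimate the
gauge contributions as a difference. We could not justify that passage. No
result of \cite{WX} is used here.}

Third, we must bound the rate at which the linear dynamics increase
$\|\mu-\lambda\|_\eps^2$. The Gaussian computation of Kurtz and Xiong \cite{KX}
bounds it in terms of the total variation measure $|\mu-\lambda|$, which the
doubling term does not control. Proposition~\ref{prop:energy}(b) removes the
absolute value, at the price of a small error and a multiple of
$\|\mu-\lambda\|_\eps^2-\|\mu-\lambda\|_{2\eps}^2$. At maximum points this
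difference vanishes as $\eps\to0$, because the maximal value is monotone in
$\eps$. This is why Lipschitz coefficients suffice. The monotonicity device is
standard for the parameter $\alpha$ \cite[Lemma~3.1]{CIL}. Its use for the
smoothing scale, together with Proposition~\ref{prop:energy}(b), is the step
that we have not seen elsewhere.

Section~\ref{sec:setting} fixes notation and hypotheses.
Section~\ref{sec:viscosity} defines viscosity solutions and treats the
homogeneous extension. Section~\ref{sec:penalization} contains the energy
estimate and the maximum principle, and Section~\ref{sec:comparison} proves the
theorem. The last two sections discuss partially observed diffusions and
controlled correlated noise.

\section{The controlled K-S equation}\label{sec:setting}

Write $\rho(f)=\int f\dd\rho$ and $m_2(\rho)=\rho(|x|^2)$. The set
$\PP=\PP(\Rd)$ of probability measures with finite second moment always carries
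the $1$-Wasserstein distance $\WW_1$. We embed it in
\[
 \MM=\{t\nu:\ \tfrac12\le t\le2,\ \nu\in\PP\},\qquad
 \operatorname{dist}(t\nu,t'\nu')=|t-t'|+\WW_1(\nu,\nu').
\]
The sublevel sets of $m_2$ are compact in both spaces: they are closed and
tight, and $|x|$ is uniformly integrable on them.

Let $C_b^\infty$ denote the smooth functions that are bounded together with each
derivative. Let $\HH$ be the linear span of the finite signed measures on $\Rd$
and their distributional derivatives. Its elements act on $C_b^\infty(\Rd)$. A
\emph{kernel} is a symmetric function $K\in C_b^\infty(\Rd\times\Rd)$, and we
put
\[
 K[\zeta,\zeta']=(\zeta\otimes\zeta')(K),\qquad K[\zeta]=K[\zeta,\zeta],
 \qquad \zeta,\zeta'\in\HH .
\]
For measures $\zeta,\zeta'$ we use this notation for any bounded continuous $K$.

The data are a nonempty control set $\Gamma$, a running cost
$L:\PP\times\Gamma\to\R$, and coefficients $b(x,\gamma)\in\Rd$,
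$\sigma^1(x,\gamma)\in\R^{d\times d}$, $\sigma^2(x)\in\R^{d\times q}$ and
$h(x)\in\R^q$.

\begin{hypothesis}\label{hyp:coef}
The functions $b,\sigma^1,\sigma^2,h$ are bounded, and Lipschitz in $x\in\Rd$,
with constants independent of $\gamma$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:cost}
The function $L(\cdot,\gamma)$ is $\WW_1$-Lipschitz, with a constant independent
of $\gamma$.
\end{hypothesis}

With the block matrix $\Sigma=(\sigma^1,\sigma^2)$, set
$\LL^\gamma f=b\cdot\nabla f+\frac12\operatorname{Tr}(\Sigma\Sigma^\top\nabla^2f)$.
For a finite signed measure $\rho$ and $c\in\R^q$, define
$A^\gamma\rho,\,B_j^c\rho\in\HH$ by
\[
 (A^\gamma\rho)(f)=\rho(\LL^\gamma f),\qquad
 (B_j^c\rho)(f)=\rho\bigl((h_j-c_j)f+\sigma^2_j\cdot\nabla f\bigr),
 \quad 1\le j\le q .
\]
Both are linear in $\rho$, and $B_j^c\rho=B_j^0\rho-c_j\rho$. In this notation
the K-S equation driven by a $q$-dimensional Wiener process $I$ is
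\begin{equation}\label{eq:KS}
 \mathrm d\pi_s=A^{\gamma_s}\pi_s\dd s+\sum_{j}B_j^{\pi_s(h)}\pi_s\dd I^j_s .
\end{equation}
We use only its generator \eqref{eq:generator}, and no property of its
solutions.

\section{Viscosity solutions and their homogeneous extension}\label{sec:viscosity}

A \emph{variational derivative} of $\phi:\PP\to\R$ is a function
$\frac{\delta\phi}{\delta\mu}(\mu,x)$ such that
\[
 \phi(\mu)-\phi(\nu)=\int_0^1(\mu-\nu)
 \Bigl(\frac{\delta\phi}{\delta\mu}\bigl(s\mu+(1-s)\nu,\cdot\bigr)\Bigr)\dd s ,
\]
and the second derivative is obtained by iteration. Formula
\eqref{eq:generator} reads
\[
 \mathscr A^\gamma\phi(\mu)
 =\mu\Bigl(\LL^\gamma\frac{\delta\phi}{\delta\mu}(\mu)\Bigr)
 +\frac12\sum_j\frac{\delta^2\phi}{\delta\mu^2}(\mu)\bigl[B_j^{\mu(h)}\mu\bigr].
\]
It does not depend on the additive normalization of the derivatives, since
$\LL^\gamma1=0$ and $(B_j^{\mu(h)}\mu)(1)=0$. We need only the
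\emph{test functions}
\begin{equation}\label{eq:test}
 \phi(\mu)=\mu(f)+\psi(\mu(g))\,K[\mu],
\end{equation}
where $f\in\R|x|^2+C_b^\infty(\Rd)$, $g\in C_b^\infty(\Rd)$,
$\psi\in C_b^\infty(\R)$, and $K$ is a kernel.

\begin{definition}[Viscosity Solution]\label{def:viscosity}
A continuous function $u:\PP\to\R$ is a \emph{viscosity subsolution} of
\eqref{eq:HJB} if
\[
 u(\mu)\le\inf_{\gamma\in\Gamma}\{L(\mu,\gamma)+\mathscr A^\gamma\phi(\mu)\}
\]
whenever $\phi$ is a test function and $u-\phi$ has a local maximum at $\mu$. It
is a \emph{viscosity supersolution} if the reverse inequality holds at local
minima, and a \emph{viscosity solution} if it is both.
\end{definition}

\begin{remark}
The functions \eqref{eq:test} have variational derivatives of all orders, smooth
in the space variables. They therefore belong to the test class
$\mathcal C_L^2(\PP)$ of \cite[Definition~3.6]{WX}. Moreover, a $\WW_1$-local
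extremum is a $\WW_2$-local extremum. Hence the sub- and supersolutions in
\cite[Theorem~5.1]{WX} satisfy Definition~\ref{def:viscosity}, in whichever of
the two topologies ``local'' is understood there.
\end{remark}

We extend a supersolution to $\MM$ by $u(t\nu)=t\,u(\nu)$. The point of the next
lemma is that $c$ is arbitrary.

\begin{lemma}[Homogeneous Extension]\label{lem:mass}
Let $u$ be a viscosity supersolution, and let $\lambda=t\nu$ with $\nu\in\PP$
and $\frac12<t<2$. Suppose that, for some $f\in\R|x|^2+C_b^\infty(\Rd)$ and some
kernel $K$,
\begin{equation}\label{eq:touch}
 u(\rho)\ge u(\lambda)-(\rho-\lambda)(f)-K[\rho-\lambda]
 \quad\text{for all $\rho\in\MM$ near $\lambda$}.
\end{equation}
Then, for every $c\in\R^q$,
\[
 u(\nu)\ge\inf_{\gamma\in\Gamma}\Bigl\{L(\nu,\gamma)
 -\frac1t\Bigl(\lambda(\LL^\gamma f)+\sum_jK[B_j^c\lambda]\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Taking $\rho=(1+r)\lambda$ with small $r$ of either sign gives
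$u(\lambda)=-\lambda(f)$ and $K[\lambda]\ge0$. Adding a positive constant to $K$
preserves \eqref{eq:touch}, and this constant can be sent to zero in the
conclusion. So we may assume $K[\lambda]>0$. Put
\[
 g(x)=\frac{K[\delta_x,\lambda]}{K[\lambda]},\qquad
 \widetilde K(x,y)=K(x,y)-K[\lambda]\,g(x)g(y).
\]
Then $\nu(g)=1/t$, and completing the square gives, for $\zeta\in\HH$,
\begin{equation}\label{eq:square}
 \widetilde K[\zeta,\nu]=0,\qquad
 \widetilde K[\zeta]=K[\zeta-\zeta(g)\lambda]=\min_{r\in\R}K[\zeta+r\lambda].
\end{equation}
For $\mu\in\PP$ near $\nu$, insert $\rho=\mu/\mu(g)$ in \eqref{eq:touch} and
multiply by $\mu(g)$. The result is
\[
 u(\mu)\ge-\mu(f)-\frac{\widetilde K[\mu]}{\mu(g)},
\]
with equality at $\mu=\nu$. Near $\nu$ the right side agrees with a test
function. Since $\widetilde K[\mu]=\widetilde K[\mu-\nu]$, its first and second
variational derivatives at $\nu$ are $-f$ and $-2t\widetilde K$. Therefore
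\[
 u(\nu)\ge\inf_{\gamma\in\Gamma}\Bigl\{L(\nu,\gamma)-\frac1t\Bigl(
 \lambda(\LL^\gamma f)+\sum_j\widetilde K\bigl[B_j^{\nu(h)}\lambda\bigr]\Bigr)\Bigr\}.
\]
Finally, $B_j^{\nu(h)}\lambda$ and $B_j^c\lambda$ differ by a multiple of
$\lambda$, so $\widetilde K[B_j^{\nu(h)}\lambda]\le K[B_j^c\lambda]$ by
\eqref{eq:square}.
\end{proof}

\section{Quadratic penalization}\label{sec:penalization}

Hypothesis~\ref{hyp:coef} is in force in this section. Let $\varphi_\eps$ be the
density of $\mathcal N(0,\eps^2I_d)$ and put
$k=\varphi_\eps*\varphi_\eps=\varphi_{\sqrt2\eps}$. We give $\HH$ the inner
product
\[
 \ip{\zeta}{\zeta'}_\eps=\int(\varphi_\eps*\zeta)(\varphi_\eps*\zeta')\dd x
 =\zeta'(k*\zeta)=(\zeta\otimes\zeta')\bigl(k(x-y)\bigr).
\]
Completeness will not be needed. By Plancherel's theorem,
\begin{equation}\label{eq:Fourier}
 \|\zeta\|_\eps^2=(2\pi)^{-d}\int e^{-\eps^2|\xi|^2}|\hat\zeta(\xi)|^2\dd\xi .
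\end{equation}
Thus $\|\cdot\|_\eps$ is a translation-invariant norm, it is nonincreasing in
$\eps$, and $\|\zeta\|_\eps\le\|\zeta\|_{L^2}$ if $\zeta$ has an $L^2$ density.
Since $k>0$, we also have $\|\rho\|_\eps\le\|\rho'\|_\eps$ for measures
$0\le\rho\le\rho'$.

For fixed $\eps$ and $c$,
\begin{equation}\label{eq:continuity}
 \rho\mapsto\rho,\ A^\gamma\rho,\ B_j^c\rho
 \quad\text{are bounded and Lipschitz from $\MM$ to $\HH$, uniformly in $\gamma$.}
\end{equation}
Indeed, $\|\zeta\|_\eps$ is the supremum of $\zeta(f)$ over $f=\varphi_\eps*g$
with $\|g\|_{L^2}\le1$. These $f$ are bounded in $C_b^3$, so $f$,
$\LL^\gamma f$ and $(h_j-c_j)f+\sigma_j^2\cdot\nabla f$ are uniformly bounded
and uniformly Lipschitz.

For a finite signed measure $\eta$ with total variation measure $|\eta|$, put
\[
 N(\eta)=\bigl\||\eta|\bigr\|_\eps,\qquad
 \DD^{\gamma,c}(\eta)=2\ip{\eta}{A^\gamma\eta}_\eps+\sum_j\|B_j^c\eta\|_\eps^2 .
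\]

\begin{proposition}[Energy Estimate]\label{prop:energy}
There is a constant $C$, depending only on $d$, $q$ and the constants in
Hypothesis~\ref{hyp:coef}, with the following property. For all
$\eps,\theta\in(0,1]$, $\gamma\in\Gamma$, $|c|\le\sup|h|$ and all finite signed
measures $\eta$,
\begin{enumerate}
\item[\rm(a)] $\DD^{\gamma,c}(\eta)\le C\,N(\eta)^2$;
\item[\rm(b)] $\DD^{\gamma,c}(\eta)\le C\bigl\{\|\eta\|_\eps^2
 +e^{1/\theta^2}\bigl(\|\eta\|_\eps^2-\|\eta\|_{2\eps}^2\bigr)
 +\theta N(\eta)^2\bigr\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We follow the computation of \cite{KX}. Add to $\DD^{\gamma,c}(\eta)$ the
nonnegative quantity
\[
 \sum_{l=1}^d\|\operatorname{div}(\sigma^1_l\eta)\|_\eps^2
 =-\sum_{l=1}^d\iint\sigma^1_l(x)^\top\nabla^2k(x-y)\,\sigma^1_l(y)
 \dd\eta(x)\dd\eta(y),
\]
where $\sigma^1_l$ are the columns of $\sigma^1$ and $\gamma$ is suppressed.
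Letting all derivatives act on $k(x-y)$, we obtain
$\DD^{\gamma,c}(\eta)\le R[\eta]$, where $\tilde h=h-c$ and $R$ is the symmetric
function
\begin{align*}
 R(x,y)={}&\tfrac12\operatorname{Tr}\bigl[(\Sigma(x)-\Sigma(y))
 (\Sigma(x)-\Sigma(y))^\top\nabla^2k(x-y)\bigr]\\
 &+\bigl[b(x)-b(y)+\sigma^2(x)\tilde h(y)-\sigma^2(y)\tilde h(x)\bigr]
 \cdot\nabla k(x-y)
 +\tilde h(x)\cdot\tilde h(y)\,k(x-y).
\end{align*}
The coefficients of $\nabla^2k$, $\nabla k$ and $k$ are $O(|x-y|^2)$, $O(|x-y|)$
and $O(1)$. They are Lipschitz, with $x$-gradients $O(|x-y|)$, $O(1)$ and $O(1)$
almost everywhere. By scaling,
$|z|^i|\nabla^nk(z)|\le C\eps^{i-n}\varphi_{2\eps}(z)$ for $0\le i,n\le3$. Hence
$|R|+\eps|\nabla_xR|\le C\varphi_{2\eps}(x-y)$ almost everywhere. By continuity,
for all $x,y,z$,
\begin{equation}\label{eq:R}
\begin{aligned}
 |R(x,y)|&\le C\varphi_{2\eps}(x-y),\\
 |R(x+z,y)-R(x,y)|&\le C\frac{|z|}{\eps}\int_0^1\varphi_{2\eps}(x+sz-y)\dd s .
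\end{aligned}
\end{equation}
For finite signed measures $\zeta,\zeta'$ and every $z$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:CS}
 \iint\varphi_{2\eps}(x+z-y)\dd|\zeta|(x)\dd|\zeta'|(y)
 =\bigl\langle\delta_z*|\zeta|,|\zeta'|\bigr\rangle_{\sqrt2\eps}
 \le N(\zeta)N(\zeta').
\end{equation}
Thus $R[\zeta]\le CN(\zeta)^2$, which proves (a).

(b) Fix a Schwartz probability density $\chi$ whose Fourier transform is
supported in the unit ball. (Normalize $|\hat g|^2$, where $g\neq0$ is smooth
and supported in the ball of radius $\frac12$.) Put
$\chi_r=r^{-d}\chi(\cdot/r)$ and $\eta'=\chi_{\theta\eps}*\eta$. Since
$|\eta'|\le\chi_{\theta\eps}*|\eta|$, we have $N(\eta+\eta')\le2N(\eta)$. By the
symmetry of $R$, \eqref{eq:R} and \eqref{eq:CS},
\begin{align*}
 R[\eta]-R[\eta']
 &=\int\chi_{\theta\eps}(z)\iint\bigl(R(x,y)-R(x+z,y)\bigr)
 \dd\eta(x)\dd(\eta+\eta')(y)\dd z\\
 &\le CN(\eta)^2\int\frac{|z|}{\eps}\chi_{\theta\eps}(z)\dd z
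 \le C\theta N(\eta)^2 .
\end{align*}
For $\eta'$ the absolute value does no harm, because $\eta'$ and $|\eta'|$ have
the same $L^2$ norm:
\[
 R[\eta']\le CN(\eta')^2\le C\|\eta'\|_{L^2}^2
 \le C\int_{\eps|\xi|\le1/\theta}|\hat\eta(\xi)|^2\dd\xi .
\]
On this region $s=\eps^2|\xi|^2$ satisfies
\[
 1=e^{-s}+e^{s}(e^{-s}-e^{-2s})\le e^{-s}+e^{1/\theta^2}(e^{-s}-e^{-4s}).
\]
The right side is nonnegative for all $s\ge0$, so (b) follows from
\eqref{eq:Fourier}.
\end{proof}

We quote the Crandall--Ishii lemma in the following form.

\begin{lemma}[{\cite[Theorem~3.2]{CIL}}]\label{lem:CI}
Let $E$ be a finite-dimensional Euclidean space and $\alpha,\kappa>0$. Let
$G_1,G_2:E\to\R$ be upper semicontinuous, with $G_1(0)=G_2(0)=0$ and
$G_1(e_1)+G_2(e_2)\le\frac1\alpha\|e_1-e_2\|^2$ near $(0,0)$. Then there are
symmetric operators $Y_1,Y_2$ on $E$ such that
\[
 \ip{Y_1e_1}{e_1}+\ip{Y_2e_2}{e_2}\le\frac{1+\kappa}{\alpha}\|e_1-e_2\|^2,
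 \qquad e_1,e_2\in E,
\]
and, for each $i$, there are $e^n\to0$, $r^n\to0$ and symmetric $Y^n\to Y_i$
with $G_i(e^n)\to0$ and
\[
 G_i(e)\le G_i(e^n)+\ip{r^n}{e-e^n}+\ip{Y^n(e-e^n)}{e-e^n}
 \quad\text{for $e$ near $e^n$}.
\]
\end{lemma}

To match \cite{CIL}, take the parameter there equal to $\alpha\kappa/4$, halve
the matrices, and add $1/n$ times the identity to absorb the remainder in the
definition of a jet.

Now fix $\eps$ and drop it from norms and inner products. Call an operator on
$\HH$ \emph{elementary} if it is a finite linear combination of the identity and
operators $\ip{\cdot}{e}e$ with $e\in\HH$. If $X$ is elementary, then
$\ip{X\zeta}{\zeta}=K[\zeta]$ for a kernel $K$, namely the corresponding
combination of $k(x-y)$ and the functions $(k*e)(x)(k*e)(y)$.

Let $w$ be a function on $\PP$ or $\MM$. A pair $(p,X)$, with $p\in\HH$ and $X$
elementary, is a \emph{superjet} of $w$ at $\rho$ if
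\[
 w(\rho')\le w(\rho)+\ip{p}{\rho'-\rho}+\ip{X(\rho'-\rho)}{\rho'-\rho}
\]
for all $\rho'$ near $\rho$ in the domain of $w$. It is a \emph{limiting
superjet} at $\rho$ if it is the norm limit of superjets at points
$\rho^n\to\rho$.

\begin{theorem}[Maximum Principle]\label{thm:max}
Let $w_1:\PP\to\R$ and $w_2:\MM\to\R$ have compact superlevel sets, let
$\alpha>0$, and let $(\bar\rho_1,\bar\rho_2)$ maximize
$w_1(\rho_1)+w_2(\rho_2)-\frac1\alpha\|\rho_1-\rho_2\|^2$. Put
$p_1=-p_2=\frac2\alpha(\bar\rho_1-\bar\rho_2)$. For every finite-dimensional
subspace $E\subset\HH$ and every $\kappa>0$, there are limiting superjets
$(p_i,X_i)$ of $w_i$ at $\bar\rho_i$ such that
\[
 \ip{X_1e_1}{e_1}+\ip{X_2e_2}{e_2}\le\frac{1+\kappa}{\alpha}\|e_1-e_2\|^2,
 \qquad e_1,e_2\in E .
\]
\end{theorem}

\begin{proof}
We may enlarge $E$, so assume $E\ne\{0\}$. Let $P$ be the orthogonal projection
onto $E$ and $Q=\mathrm{Id}-P$. With $z_i=\rho_i-\bar\rho_i$, define
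\[
 g_i(\rho_i)=w_i(\rho_i)-w_i(\bar\rho_i)-\ip{p_i}{z_i}-\frac3\alpha\|Qz_i\|^2 .
\]
By \eqref{eq:continuity}, $g_i-w_i$ is bounded and continuous, so $g_i$ has
compact superlevel sets. Maximality and
$\|Qz_1-Qz_2\|^2\le2\|Qz_1\|^2+2\|Qz_2\|^2$ give
\begin{equation}\label{eq:split}
 g_1(\rho_1)+g_2(\rho_2)\le\frac1\alpha
 \bigl(\|Pz_1-Pz_2\|^2-\|Qz_1\|^2-\|Qz_2\|^2\bigr).
\end{equation}
Keeping the other variable at its maximum point, we see that
\begin{equation}\label{eq:strict}
 Pz_i=0\ \text{ and }\ g_i(\rho_i)\ge0\quad\Longrightarrow\quad\rho_i=\bar\rho_i .
\end{equation}
For $e\in E$ set
\[
 G_i(e)=\max\bigl(\{-1\}\cup\{g_i(\rho):P(\rho-\bar\rho_i)=e\}\bigr).
\]
The maximum exists by compactness. For $r>-1$ the set $\{G_i\ge r\}$ is a
continuous image of the compact set $\{g_i\ge r\}$, so $G_i$ is upper
semicontinuous. By \eqref{eq:strict}, $G_i(0)=0$, and hence $G_i<1$ near $0$. It
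follows that $G_1(e_1)+G_2(e_2)\le\frac1\alpha\|e_1-e_2\|^2$ near $(0,0)$: the
left side is negative if one term equals $-1$, and otherwise \eqref{eq:split}
applies.

Apply Lemma~\ref{lem:CI} and fix $i$. For large $n$ there is $\rho^n$ with
$P(\rho^n-\bar\rho_i)=e^n$ and $g_i(\rho^n)=G_i(e^n)\to0$. These points lie in a
compact set, and by \eqref{eq:strict} their only limit point is $\bar\rho_i$. So
$\rho^n\to\bar\rho_i$. Since $g_i(\rho)\le G_i(P(\rho-\bar\rho_i))$ with
equality at $\rho^n$, the pair
\[
 \Bigl(p_i+r^n+\frac6\alpha Q(\rho^n-\bar\rho_i),\ \ Y^nP+\frac3\alpha Q\Bigr)
\]
is a superjet of $w_i$ at $\rho^n$. It converges to $(p_i,X_i)$ with
$X_i=Y_iP+\frac3\alpha Q$, and $X_i=Y_i$ on $E$.
\end{proof}

\section{Comparison theorem and uniqueness}\label{sec:comparison}

\begin{theorem}[Comparison]\label{thm:comparison}
Assume Hypotheses~\ref{hyp:coef} and~\ref{hyp:cost}. Let $u^1,u^2:\PP\to\R$ be
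bounded and $\WW_1$-continuous. If $u^1$ is a viscosity subsolution and $u^2$ is
a viscosity supersolution of \eqref{eq:HJB}, then $u^1\le u^2$ on $\PP$. In
particular, \eqref{eq:HJB} has at most one bounded $\WW_1$-continuous viscosity
solution.
\end{theorem}

\begin{proof}
Constants $C$ depend only on the data and on $u^1,u^2$. Adding the same constant
to $u^1$, $u^2$ and $L$, we may assume $u^1\ge0$. We then extend $u^2$
homogeneously to $\MM$.

Fix $C_1$ with $\LL^\gamma|x|^2\le C_1(1+|x|)$. The function $u^1-m_2$ attains
its maximum at some $\mu_0$, and the subsolution inequality there gives
$\inf_\gamma L(\mu_0,\gamma)>-\infty$. By Hypothesis~\ref{hyp:cost},
\begin{equation}\label{eq:Llower}
 L(\nu,\gamma)\ge-C(1+m_2(\nu)),\qquad \nu\in\PP,\ \gamma\in\Gamma .
\end{equation}

\textbf{Step 1.} (Doubling variables).
For $\alpha,\eps>0$ and $0<\beta<\frac12$, put
$\EE(\rho)=1+m_2(\rho)+\|\rho\|_\eps^2$ and
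\begin{align*}
 \Psi(\mu,\lambda)&=\frac1\alpha\|\mu-\lambda\|_\eps^2
 +\beta\{\EE(\mu)+\EE(\lambda)\},\\
 M(\alpha,\beta,\eps)&=\max_{(\mu,\lambda)\in\PP\times\MM}
 \bigl\{(1-\beta)u^1(\mu)-u^2(\lambda)-\Psi(\mu,\lambda)\bigr\}.
\end{align*}
The maximum exists because $m_2$ has compact sublevel sets and all other terms
are bounded and continuous. The function $M$ is nondecreasing in $\alpha$ and
$\eps$, and nonincreasing in $\beta$. For every $\mu\in\PP$ with an $L^2$
density,
\begin{equation}\label{eq:Mbounds}
 (1-\beta)u^1(\mu)-u^2(\mu)-2\beta\bigl(1+m_2(\mu)+\|\mu\|_{L^2}^2\bigr)
 \le M(\alpha,\beta,\eps)\le C .
\end{equation}
Thus $M$ is bounded, and the iterated limit
$M_*=\lim_{\beta\to0}\lim_{\alpha\to0}\lim_{\eps\to0}M(\alpha,\beta,\eps)$
exists. \emph{It suffices to prove that $M_*\le0$.} Indeed, \eqref{eq:Mbounds}
then gives $u^1\le u^2$ at $\varphi_r*\mu$ for all $\mu\in\PP$ and $r>0$, and
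$\varphi_r*\mu\to\mu$ in $\WW_1$ as $r\to0$.

Let $\eps\le1$ and let $(\bar\mu,\bar\lambda)$ be a maximum point. Write
$\bar\lambda=\bar t\bar\nu$ with $\bar\nu\in\PP$, and put
$\eta=\bar\mu-\bar\lambda$ and $\bar\Psi=\Psi(\bar\mu,\bar\lambda)$. Since $M$,
$u^1$ and $u^2$ are bounded, $\bar\Psi\le C$. In particular,
\begin{equation}\label{eq:N}
 N(\eta)^2\le\|\bar\mu+\bar\lambda\|_\eps^2\le C/\beta .
\end{equation}
Using $(\bar\mu,\bar\lambda)$ as a competitor for other values of the
parameters, we get
\begin{equation}\label{eq:monotone}
\begin{aligned}
 \tfrac12\bar\Psi&\le M(2\alpha,\beta/2,\eps)-M(\alpha,\beta,\eps),\\
 \tfrac1\alpha\bigl(\|\eta\|_\eps^2-\|\eta\|_{2\eps}^2\bigr)
 &\le M(\alpha,\beta,2\eps)-M(\alpha,\beta,\eps).
\end{aligned}
\end{equation}
The maximum point lies in the compact set $\{m_2(\mu)+m_2(\lambda)\le C/\beta\}$
and satisfies $\|\varphi_1*\eta\|_{L^2}^2\le\|\eta\|_\eps^2\le C\alpha$. The
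continuous function $\|\varphi_1*(\mu-\lambda)\|_{L^2}$ vanishes only when
$\mu=\lambda$. So there is $\alpha_0(\beta)>0$, independent of $\eps\le1$, such
that
\begin{equation}\label{eq:close}
 |\bar t-1|+\WW_1(\bar\mu,\bar\nu)\le\beta
 \qquad\text{whenever }\alpha\le\alpha_0(\beta).
\end{equation}
From now on $\alpha\le\alpha_0(\beta)$, so that $\frac12<\bar t<2$.

\textbf{Step 2.} (Viscosity inequalities).
Set $w_1=(1-\beta)u^1-\beta\EE$ on $\PP$ and $w_2=-u^2-\beta\EE$ on $\MM$. Let
$(p,X)$ be a superjet of $w_i$ at $\rho$. Then, for $\rho'$ near $\rho$,
\[
 (w_i+\beta\EE)(\rho')\le(w_i+\beta\EE)(\rho)+(\rho'-\rho)(f)+K[\rho'-\rho],
\]
where $f=k*(p+2\beta\rho)+\beta|x|^2$ and
$K[\zeta]=\ip{X\zeta}{\zeta}_\eps+\beta\|\zeta\|_\eps^2$. For these $f$ and $K$,
the quantity $\rho(\LL^\gamma f)+\sum_jK[B_j^c\rho]$ is at most
\[
 J^{\gamma,c}(\rho,p,X):=\ip{p}{A^\gamma\rho}_\eps
 +\sum_j\ip{XB_j^c\rho}{B_j^c\rho}_\eps
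 +\beta\DD^{\gamma,c}(\rho)+C_1\beta\int(1+|x|)\dd\rho .
\]
For $i=1$ and $\rho=\mu$, Definition~\ref{def:viscosity} therefore gives
\begin{equation}\label{eq:sub}
 u^1(\mu)\le\inf_{\gamma\in\Gamma}\Bigl\{L(\mu,\gamma)
 +\frac1{1-\beta}J^{\gamma,\mu(h)}(\mu,p,X)\Bigr\}.
\end{equation}
For $i=2$ and $\rho=t\nu$ with $\frac12<t<2$, Lemma~\ref{lem:mass} gives, for
every $c$,
\begin{equation}\label{eq:super}
 u^2(\nu)\ge\inf_{\gamma\in\Gamma}\Bigl\{L(\nu,\gamma)
 -\frac1tJ^{\gamma,c}(t\nu,p,X)\Bigr\}.
\end{equation}
By \eqref{eq:continuity}, the identity $B_j^c\rho=B_j^0\rho-c_j\rho$ and
Hypothesis~\ref{hyp:cost}, both expressions in braces are continuous in
$(\rho,p,X)$, uniformly in $\gamma$. Hence \eqref{eq:sub} and \eqref{eq:super}
also hold for limiting superjets.

\textbf{Step 3.} (Subtracting the inequalities).
Take $c=\bar\mu(h)$. Apply Theorem~\ref{thm:max} at $(\bar\mu,\bar\lambda)$,
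with $E$ spanned by the $2q$ vectors $B_j^c\bar\mu$ and $B_j^c\bar\lambda$.
Write $J_1^\gamma=J^{\gamma,c}(\bar\mu,p_1,X_1)$ and
$J_2^\gamma=J^{\gamma,c}(\bar\lambda,p_2,X_2)$. Multiplying \eqref{eq:sub} by
$1-\beta$ and \eqref{eq:super} by $\bar t$ and subtracting, we find
\[
 M(\alpha,\beta,\eps)\le(1-\beta)u^1(\bar\mu)-u^2(\bar\lambda)
 \le\sup_{\gamma\in\Gamma}\bigl\{(1-\beta)L(\bar\mu,\gamma)
 -\bar tL(\bar\nu,\gamma)+J_1^\gamma+J_2^\gamma\bigr\}.
\]
By \eqref{eq:close}, $0\le\bar t-1+\beta\le2\beta$. So \eqref{eq:close} and
\eqref{eq:Llower} bound the cost terms:
\[
 (1-\beta)\bigl(L(\bar\mu,\gamma)-L(\bar\nu,\gamma)\bigr)
 -(\bar t-1+\beta)L(\bar\nu,\gamma)
 \le C\beta\bigl(1+m_2(\bar\nu)\bigr)\le C\bar\Psi .
\]
(This is the purpose of the factor $1-\beta$: the cost need not be bounded above
in $\gamma$.) Next, $A^\gamma$ and $B_j^c$ are linear and
$p_1=-p_2=\frac2\alpha\eta$. Theorem~\ref{thm:max} and
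Proposition~\ref{prop:energy}(a), applied to the nonnegative measures $\bar\mu$
and $\bar\lambda$, give
\[
 J_1^\gamma+J_2^\gamma\le\frac2\alpha\ip{\eta}{A^\gamma\eta}_\eps
 +\frac{1+\kappa}{\alpha}\sum_j\|B_j^c\eta\|_\eps^2+C\bar\Psi .
\]
Combining the last three displays and letting $\kappa\to0$, we obtain
\begin{equation}\label{eq:key}
 M(\alpha,\beta,\eps)\le C\bar\Psi
 +\frac1\alpha\sup_{\gamma\in\Gamma}\DD^{\gamma,c}(\eta).
\end{equation}

\textbf{Step 4.} (Passing to the limit).
Insert Proposition~\ref{prop:energy}(b) in \eqref{eq:key}, and use
$\frac1\alpha\|\eta\|_\eps^2\le\bar\Psi$, \eqref{eq:N} and \eqref{eq:monotone}.
For every $\theta\in(0,1]$,
\begin{align*}
 M(\alpha,\beta,\eps)\le{}&C\bigl[M(2\alpha,\beta/2,\eps)-M(\alpha,\beta,\eps)\bigr]\\
 &+Ce^{1/\theta^2}\bigl[M(\alpha,\beta,2\eps)-M(\alpha,\beta,\eps)\bigr]
 +\frac{C\theta}{\alpha\beta}.
\end{align*}
Let $\eps\to0$, which removes the second term, and then $\theta\to0$, which
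removes the third. Finally let $\alpha\to0$ and then $\beta\to0$. This gives
$M_*\le C(M_*-M_*)=0$.
\end{proof}

\section{Application to partially observed diffusions}

Let $W^1$ and $W^2$ be independent Wiener processes, and consider a signal $Z$
observed through $Y$:
\[
 \mathrm dZ_s=b(Z_s,\gamma_s)\dd s+\sigma^1(Z_s,\gamma_s)\dd W^1_s
 +\sigma^2(Z_s)\dd W^2_s,\qquad
 \mathrm dY_s=h(Z_s)\dd s+\mathrm dW^2_s .
\]
For the cost $\mathbb E\int_0^\infty e^{-s}\ell(Z_s,\gamma_s)\dd s$, the
separated problem of \cite[Section~6]{WX} has dynamics \eqref{eq:KS} and running
cost $L(\mu,\gamma)=\mu(\ell(\cdot,\gamma))$. Suppose that
Hypothesis~\ref{hyp:coef} holds and that $\ell$ is Lipschitz in $x$, uniformly
in $\gamma$. Integrating $\ell(x,\gamma)-\ell(y,\gamma)$ against a coupling
gives Hypothesis~\ref{hyp:cost}. By Theorem~\ref{thm:comparison}, the HJB
equation of the separated problem has at most one bounded $\WW_1$-continuous
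viscosity solution. We do not address existence or the dynamic programming
principle.

\section{Conclusion}

Under Hypotheses~\ref{hyp:coef} and~\ref{hyp:cost}, comparison for bounded
$\WW_1$-continuous sub- and supersolutions of \eqref{eq:HJB} reduces to an $L^2$
estimate for the linear Zakai operators. Like \cite{WX}, we need bounded
coefficients.

Wan and Xiong remark that $\sigma^2$ may also depend on the control. Our proof
covers this case if Hypothesis~\ref{hyp:coef} holds for $\sigma^2(x,\gamma)$,
and only the choice of $E$ in Step~3 changes. For $\rho\in\MM$, the family
$\{\sigma^2(\cdot,\gamma)\}_\gamma$ is totally bounded in $L^1(\rho)$ by the
Arzel\`a--Ascoli theorem, and
$\|\operatorname{div}(v\rho)\|_\eps\le C_\eps\|v\|_{L^1(\rho)}$. So some
finite-dimensional $E$ lies within distance $\kappa$ of $B_j^c\bar\mu$ and
$B_j^c\bar\lambda$ for all $j$ and $\gamma$. Since $X_i=Y_iP+\frac3\alpha Q$,
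the bound for $J_1^\gamma+J_2^\gamma$ increases by at most $6q\kappa^2/\alpha$,
which vanishes as $\kappa\to0$.

\end{document}
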